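# A globally convergent Jacobi-like algorithm for real normal matrices by weighting the symmetric part

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Mataigne and Absil for real normal matrices assumes that the Jacobi-like method used in their last step always terminates. We show that this assumption fails for the Zhou–Brent method, which they use, and for every $4\times4$ Jacobi-like method that never increases the off-diagonal norm. We then repair the Zhou–Brent method with one scalar: a weight on the symmetric part, changed whenever a step makes too little progress. Each transformation is still real, orthogonal and computed from one $4\times4$ submatrix. In exact arithmetic, with a subroutine for the $4\times4$ real Schur form and with threshold pivoting, the method reduces every real normal matrix of even order $n$ to relative off-diagonal norm $\rho$ in $O(n^2\log(1/\rho)+n^3\log n)$ steps. This bound does not depend on the eigenvalues. If they are distinct and the largest pivot is always chosen, the convergence is ultimately quadratic.

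## 1. Introduction

With the largest pivot, Jacobi's method reduces the off-diagonal norm of any symmetric matrix by a factor $\rho$ in $O(n^2\log(1/\rho))$ rotations. The same argument applies to Paardekooper's method for skew-symmetric matrices [6]. In both cases, a principal submatrix belongs to the same class as the whole matrix, so its off-diagonal part can be annihilated. A principal submatrix of a normal matrix need not be normal, and the argument breaks down.

In complex arithmetic, Goldstine and Horwitz [4] gave a convergent procedure for normal matrices, and Ruhe [5] studied its quadratic convergence. Begović and Hari [14] treat normal matrices through the Hermitian part. In real arithmetic, the standard Jacobi-like methods are those of Bunse-Gerstner, Byers and Mehrmann [3] and of Zhou and Brent [2]. Their global convergence is listed as conjectured in [1]. The Zhou–Brent method is a block version of Greenstadt's triangularization [7], whose limitations [8, 9] and local convergence [10] have been studied for general matrices.

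Mataigne and Absil [1] precede the Zhou–Brent method by faster sweeps on the skew-symmetric part. Their convergence theorem [1, first version, Section 5] states that the combined algorithm returns in exact arithmetic *provided that* its last step always returns on normal matrices. It gives no bound on the number of steps.

In this paper, we settle this assumption and remove it.

- The assumption is false for the Zhou–Brent method, and the combined algorithm can then run forever (Proposition 4.1). No $4\times4$ method with a monotone off-diagonal norm satisfies it either (Proposition 4.2).
- A weighted Zhou–Brent method with threshold pivoting converges, in exact arithmetic, for every real normal matrix of even order. Its rate is linear and depends only on $n$ (Theorem 5.2). It yields an unconditional form of the theorem of [1] (Corollary 5.3).
- For distinct eigenvalues and largest pivots, the convergence is ultimately quadratic (Theorem 7.1).

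The main observation is that a Zhou–Brent step on a large pivot can fail only if the current off-diagonal norm is comparable both to a difference of real parts and to a difference of imaginary parts of the eigenvalues. There are few such scales, and a weight moves one family of scales past the other.

Linear combinations of the two parts of a normal matrix are also used by He and Kressner [11], with random coefficients and complex arithmetic. The methods of [12, 13] treat the two parts one after the other. Provable algorithms that are not Jacobi-like exist for normal and more general matrices [15, 16], and we do not compete with their operation counts. We are not aware of an earlier polynomial bound for a real Jacobi-like method on normal matrices that computes each transformation from the pivot and a scalar.

**Organization of the paper.** Section 2 introduces the weighted matrix and section 3 recalls the Zhou–Brent step. Section 4 gives the two counterexamples. The algorithm and its global convergence are in section 5. Section 6 proves the lemma on which they rest, and section 7 treats quadratic convergence.

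**Notation.** Throughout, $n=2m\ge4$ and arithmetic is exact. We write $\operatorname{sym}(A)=\frac12(A+A^\top)$, $\operatorname{skew}(A)=\frac12(A-A^\top)$, $[X,Y]=XY-YX$ and $J_2=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Matrices are partitioned into $2\times2$ blocks, and $\operatorname{offschur}(A)$ is the Frobenius norm of the part of $A$ outside the diagonal blocks. All logarithms are in base 2.

## 2. The normal eigenvalue problem with a weight

A real matrix $A$ is normal if and only if $\operatorname{sym}(A)$ and $\operatorname{skew}(A)$ commute. For $t>0$, define
$$A_t=t\,\operatorname{sym}(A)+\operatorname{skew}(A).$$
If $A$ is normal with eigenvalues $x_j+iy_j$, then $A_t$ is normal with eigenvalues $tx_j+iy_j$. Moreover, $(Q^\top AQ)_t=Q^\top A_tQ$ for every $Q\in\mathrm O(n)$. A transformation can therefore be computed from $A_t$ and applied to $A$.

Since symmetric and skew-symmetric matrices are orthogonal to each other,
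$$\operatorname{offschur}(A_t)^2=t^2\operatorname{offschur}(\operatorname{sym}(A))^2+\operatorname{offschur}(\operatorname{skew}(A))^2. \tag{2.1}$$
In particular, for $0<t\le1$,
$$t\operatorname{offschur}(A)\le\operatorname{offschur}(A_t)\le\operatorname{offschur}(A). \tag{2.2}$$

## 3. The algorithm of Zhou and Brent

For $1\le p<q\le m$, let $l=\{2p-1,2p,2q-1,2q\}$. We call $Z=A_{l,l}$ a *pivot*. A *pivot transformation* applies some $R\in\mathrm O(4)$ as a similarity to the rows and columns in $l$. The quantity $\operatorname{offschur}(A)^2$ is the sum of $\operatorname{offschur}(Z)^2$ over all pivots, and a pivot transformation changes it by exactly
$$\operatorname{offschur}(R^\top ZR)^2-\operatorname{offschur}(Z)^2. \tag{3.1}$$

We say that $R$ is a matrix of *Schur vectors* of $Z$ if the lower left $2\times2$ block of $R^\top ZR$ vanishes. Such an $R$ exists because every real $4\times4$ matrix has an invariant plane. The Zhou–Brent method, in the form of [1, Algorithm B.1], repeatedly applies Schur vectors of pivots until $\operatorname{offschur}(A)\le\rho\|A\|_F$. As in [1, 2], we assume that a subroutine provides them. Our results hold for every choice it may make.

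**Lemma 3.1.** *Let $Z,N\in\mathbb R^{4\times4}$ with $N$ normal. For all Schur vectors $R$ of $Z$,*
$$\operatorname{offschur}(R^\top ZR)\le\sqrt2\,\|Z-N\|_F.$$

*Proof.* We may assume $R=I_4$, so that $Z_{21}=0$. The trace of the leading block of $NN^\top-N^\top N=0$ gives $\|N_{12}\|_F=\|N_{21}\|_F$. With $E=Z-N$, we get
$$\|Z_{12}\|_F\le\|N_{21}\|_F+\|E_{12}\|_F=\|E_{21}\|_F+\|E_{12}\|_F\le\sqrt2\,\|E\|_F.\qquad\square$$

We also recall the structure of the combined algorithm [1, Algorithm 5.1].

- Step I applies Paardekooper's method while $\operatorname{offschur}(\operatorname{skew}(A))>\rho\|A\|_F$. It then links two diagonal blocks if their pivot has offschur above $\sqrt{\rho\|A\|_F}$.
- Step II treats each connected component separately. It uses symmetric skew-Hamiltonian Jacobi (II.1), symmetric Jacobi (II.2), or a bounded number of Zhou–Brent sweeps (II.3).
- Step III runs a Jacobi-like method for normal matrices until $\operatorname{offschur}(A)\le\rho\|A\|_F$.

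## 4. Stagnation: two simple examples

Call $R\in\mathrm O(4)$ *trivial* if it is block diagonal or block antidiagonal. Trivial pivot transformations only permute the blocks and change the basis within each of them. They preserve $\operatorname{offschur}(A)$, and each new pivot is similar to an old one by a trivial $R$.

### 4.1. The Zhou–Brent method

The first example is a real block version of the classical cyclic counterexample to Greenstadt's method [8].

**Proposition 4.1.** *For every $\rho\in(0,1)$, there is a real normal $6\times6$ matrix on which the Zhou–Brent method never returns, whatever the pivot order and the Schur vectors. The same holds for the algorithm of [1] with this method as step III.*

*Proof.* Let $C$ be a $3\times3$ cyclic permutation matrix and, for $a>0$, let
$$A=\frac{I_3\otimes J_2+a\,C\otimes I_2}{\sqrt{6(1+a^2)}}.$$
This is a sum of commuting normal matrices, so it is normal. We have $\|A\|_F=1$ and $\operatorname{offschur}(A)=\eta:=a/\sqrt{1+a^2}$. Choose $a$ such that $\rho<\eta\le\sqrt2\rho$.

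Up to scaling and a trivial similarity, every pivot is $Z=\left[\begin{smallmatrix}J_2&aI_2\\0&J_2\end{smallmatrix}\right]$. On an invariant plane, $Z$ has eigenvalues $\pm i$, so $Z^2+I_4$ vanishes there. But $\ker(Z^2+I_4)=\operatorname{span}(e_1,e_2)$. Hence all Schur vectors are trivial, at every step, and offschur stays equal to $\eta>\rho$.

In the algorithm of [1], step I makes no transformation because $\operatorname{offschur}(\operatorname{skew}(A))=\eta/\sqrt2\le\rho$. It creates no link because each pivot has offschur $\eta/\sqrt3<\sqrt\rho$. Step II thus acts within single diagonal blocks, and step III stagnates as above. $\square$

### 4.2. Monotone methods

Minimizing offschur over $\mathrm O(4)$ at each step does not help. The complex matrix $V$ below is Voevodin's example (see [3]). We add a shift that rules out the additional real transformations.

**Proposition 4.2.** *There is a real normal, non-block-diagonal $14\times14$ matrix on which every sequence of pivot transformations that never increases offschur leaves it constant.*

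*Proof.* Let $U=\operatorname{diag}(e^{i\pi j/7})_{j=1}^7$ and $V=U(\mathbf 1\mathbf 1^\top-\frac72I_7)U$, where $\mathbf 1$ is the vector of ones. Then $\frac27V$ is unitary. Let $A$ be the real form of $V+5iI_7$, obtained by replacing each entry $x+iy$ with $xI_2+yJ_2$. It is normal. It suffices to show that every nontrivial $R$ strictly increases the offschur of every pivot.

Write $\mathcal J=I_2\otimes J_2$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. The pivot $(p,q)$ is $Z=Z_0+5\mathcal J$, where $\|Z_0\|_2\le\frac72$ and $Z_0$ is the real form of a matrix
$$\omega I_2+\zeta(\sigma_1+i\beta\sigma_3),\qquad|\zeta|=1,\quad|\beta|=\tfrac52\left|\sin\tfrac{\pi(p-q)}7\right|>1.$$
In particular, $\operatorname{offschur}(Z)^2=4$.

Let $\Sigma=R\operatorname{diag}(I_2,-I_2)R^\top$, so that $\operatorname{offschur}(R^\top ZR)=\frac12\|[\Sigma,Z]\|_F$. Split $\Sigma=\Sigma_++\Sigma_-$ into parts that commute and anticommute with $\mathcal J$. Then $\Sigma_+$ is the real form of a traceless Hermitian matrix $s_1\sigma_1+s_2\sigma_2+s_3\sigma_3$, and $\|\Sigma_-\|_F^2=4(1-\|s\|_2^2)$.

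The matrices $[\Sigma_+,Z]$ and $[\Sigma_-,Z]$ are orthogonal to each other, and $\|[\Sigma_-,Z]\|_F\ge(10-7)\|\Sigma_-\|_F$. Computing $[\Sigma_+,Z]$ with the Pauli relations gives
$$\operatorname{offschur}(R^\top ZR)^2\ge4\left(\beta^2s_1^2+(1+\beta^2)s_2^2+s_3^2\right)+9\left(1-\|s\|_2^2\right).$$
The right-hand side exceeds 4 unless $s=(0,0,\pm1)$, in which case $R$ is trivial. $\square$

Replacing $A$ by $A_{1/t}$ transfers the stagnation in both examples to methods that work on $A_t$ with a fixed weight $t$. The weight must therefore vary.

## 5. The algorithm

Set
$$\Lambda=\lceil n\log(50n^3)\rceil.$$

**Algorithm 1** (Weighted Zhou–Brent method)

**Input:** a real normal $n\times n$ matrix $A$ and $\rho\ge0$. Set $Q=I_n$ and $b=0$.

**While** $\operatorname{offschur}(A)>\rho\|A\|_F$:

1. Set $t=2^{-\operatorname{dist}(b,\,8\Lambda\mathbb Z)}$ and $\varepsilon=\operatorname{offschur}(A_t)$.
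2. Choose any pivot $Z=(A_t)_{l,l}$ with $\operatorname{offschur}(Z)\ge2\varepsilon/n$.
3. Compute Schur vectors $R$ of $Z$.
4. If $\operatorname{offschur}(R^\top ZR)\le\frac12\operatorname{offschur}(Z)$, **accept**: update $A_{:,l}\leftarrow A_{:,l}R$, $A_{l,:}\leftarrow R^\top A_{l,:}$ and $Q_{:,l}\leftarrow Q_{:,l}R$.
5. Otherwise, **reject**: set $b\leftarrow b+1$.

**Return** $S:=A$ and $Q$.

A *step* is one pass through the loop, whether accepted or rejected. We denote by $A^{(k)}$ the matrix after $k$ steps.

### 5.1. Choice of the pivot

There are fewer than $n^2/4$ pivots, so the largest one always satisfies line 2. One may also visit the pivots in any cyclic order and skip those below the threshold, as in the classical threshold strategy [20].

A step can be implemented with $O(n)$ operations and one call to the subroutine. Store the squared off-diagonal norm of each block row of $\operatorname{sym}(A)$ and of $\operatorname{skew}(A)$. Select the block row with the largest weighted norm, and then its largest weighted block. The square of the offschur of this pivot is at least the average over all pivots, so it satisfies line 2. Only two block rows change their stored norms.

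### 5.2. The weight

The weight starts at 1. Each rejection halves it until it reaches $2^{-4\Lambda}$; we call this a *descending phase*. Each rejection then doubles it until it is back to 1; this is an *ascending phase*. The two phases form a *cycle*. As long as no step is rejected, Algorithm 1 is the Zhou–Brent method with a threshold.

Rejections are governed by the following lemma, proved in section 6. We write $\kappa=5n$.

**Lemma 5.1.** *If a step is rejected, then there are real parts $x,x'$ and imaginary parts $y,y'$ of eigenvalues of $A$ such that*
$$\frac\varepsilon\kappa<t\,|x-x'|<\kappa\varepsilon\qquad\text{and}\qquad\frac\varepsilon\kappa<|y-y'|<\kappa\varepsilon.$$

### 5.3. Convergence of the algorithm

Let $d$ be the smallest nonzero difference between imaginary parts of eigenvalues of $A$, and let $r=\lceil\log(50n^2\|A\|_2/d)\rceil$. If $A$ is symmetric, let $r=0$.

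**Theorem 5.2.** *Let $A$ be a real normal matrix of even order $n\ge4$, and let $\Gamma=\min\{6\Lambda,2r\}$. In exact arithmetic, for all choices in lines 2 and 3, the iterates of Algorithm 1 satisfy*
$$\operatorname{offschur}(A^{(k)})\le2^{\,\Gamma-k/(2n^2)}\operatorname{offschur}(A). \tag{5.1}$$
*Hence, for $\rho\in(0,1)$, the algorithm returns $A=QSQ^\top$ with $\operatorname{offschur}(S)\le\rho\|A\|_F$ after at most*
$$\left\lceil2n^2\left(\Gamma+\log(1/\rho)\right)\right\rceil=O\!\left(n^2\log(1/\rho)+n^3\log n\right)$$
*steps. Even for $\rho=0$, only finitely many steps are rejected.*

*Proof.* We follow the two quantities
$$u=\log\varepsilon,\qquad v=\log(\varepsilon/t).$$

*Accepted steps.* By (3.1) applied to $A_t$, an accepted step multiplies $\varepsilon^2$ by at most $1-3/n^2$. Thus $u$ and $v$ both decrease by at least $2/n^2$.

*Rejected steps.* Sort the real parts of the eigenvalues. Each nonzero difference between two of them lies in $[g,ng]$, where $g$ is the largest gap between consecutive real parts that it spans. By Lemma 5.1, at a rejection, $\varepsilon/t$ lies in $(g/\kappa,\,n\kappa g)$ for one of the at most $n-1$ nonzero gaps $g$.

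So, at a rejection, $v$ belongs to a set $\mathcal X$ that depends only on the spectrum and is a union of at most $n-1$ intervals of length $\log(25n^3)$. In the same way, $u$ belongs to such a set $\mathcal Y$, built from the imaginary parts. Both $\mathcal X+[0,1]$ and $\mathcal Y+[0,1]$ have measure at most $\Lambda$.

By (2.1), halving $t$ does not increase $u$ and increases $v$ by at most 1. Doubling $t$ increases $u$ by at most 1.

*One phase.* During a descending phase, $v$ increases only by jumps of length at most 1 that start in $\mathcal X$. If $v$ goes from $v'$ to $v''>v'$ within the phase, these jumps cover the interval $(v',v'')$. This interval is then contained in $\mathcal X+[0,1]$, so $v''-v'\le\Lambda$. Likewise, during an ascending phase, $u$ never exceeds its initial value by more than $\Lambda$.

*One cycle.* Suppose that a cycle starts with $u=v=u_*$. During the descending phase, $u\le u_*$. If this phase ends, then at its end
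$$u=v-4\Lambda\le u_*-3\Lambda.$$
Throughout the ascending phase, we then have $u\le u_*-2\Lambda$. Thus $u\le u_*$ during the whole cycle, and each completed cycle decreases $u$ by at least $2\Lambda$.

*Counting the steps.* Suppose that the first $k$ steps comprise $a$ acceptances, $b$ rejections and $c$ completed cycles. Let $D$ be the net decrease of $u$ over these steps. We have shown that $D\ge2\Lambda c$, and therefore
$$b\le8\Lambda(c+1)\le4D+8\Lambda.$$
At most $b/2$ rejections occur in ascending phases, and only these can increase $u$. Hence
$$2a/n^2\le D+b/2\le3D+4\Lambda.$$
Since $n\ge4$, it follows that
$$k=a+b\le\left(\tfrac32n^2+4\right)D+(2n^2+8)\Lambda\le2n^2(D+2\Lambda).$$
By (2.2) and $t\ge2^{-4\Lambda}$,
$$\operatorname{offschur}(A^{(k)})\le2^{4\Lambda-D}\operatorname{offschur}(A)\le2^{6\Lambda-k/(2n^2)}\operatorname{offschur}(A).$$

*The bound in terms of $r$.* If $r>4\Lambda$, then $\Gamma=6\Lambda$ and (5.1) is proved. Assume $r\le4\Lambda$. If $A$ is symmetric, Lemma 5.1 excludes all rejections. Otherwise, it shows that a rejection requires
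$$2t\|A\|_2>\varepsilon/\kappa>d/\kappa^2,$$
and hence $t>2^{-r}$. In both cases there are at most $r$ rejections, all in the first descending phase. This gives
$$\operatorname{offschur}(A^{(k)})\le2^{\,r-2(k-r)/n^2}\operatorname{offschur}(A)\le2^{\,2r-k/(2n^2)}\operatorname{offschur}(A),$$
which completes the proof of (5.1).

The bound on the number of steps follows from $\operatorname{offschur}(A)\le\|A\|_F$. Finally, if the iteration is infinite, then $u\to-\infty$. Since $\mathcal Y$ is bounded, the rejections stop. $\square$

**Corollary 5.3.** *In the algorithm of [1], use Algorithm 1 as step III, and use the largest pivot in the Paardekooper sweeps of step I and in steps II.1 and II.2. Then, in exact arithmetic, for every real normal $A$ of even order $n\ge4$ and every $\rho\in(0,1)$, it returns $A=QSQ^\top$ with $\operatorname{offschur}(S)\le\rho\|A\|_F$. Step III obeys the bound of Theorem 5.2.*

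*Proof.* In steps I, II.1 and II.2, each transformation annihilates the largest off-diagonal block or entry of the matrix that the step monitors. The corresponding off-diagonal norm decreases geometrically, so these steps end. Step II.3 has a bounded number of sweeps. All transformations are orthogonal similarities, so step III receives a normal matrix and Theorem 5.2 applies. $\square$

## 6. Perturbation analysis of a pivot

This section proves Lemma 5.1. We show that every pivot is nearly normal as soon as one of the two parts of the matrix has no eigenvalue difference at the scale of the off-diagonal norm. The proof combines the Kato–Temple argument [17] with the rounding and pinching used for almost commuting matrices (see, e.g., [18]).

**Theorem 6.1.** *Let $N$ be real normal, $\varepsilon=\operatorname{offschur}(N)>0$ and $\kappa\ge2$. Let $H$ be either $\operatorname{sym}(N)$ or $i\operatorname{skew}(N)$. Assume that no difference of two eigenvalues of $H$ lies in $(\varepsilon/\kappa,\kappa\varepsilon)$. Then every pivot of $N$ is within Frobenius distance $\sqrt{10}\,\varepsilon/\kappa$ of a real normal matrix.*

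*Proof.* Let $K$ be the other of the two Hermitian matrices $\operatorname{sym}(N)$ and $i\operatorname{skew}(N)$. Let $l$ be the index set of the pivot and $\bar l$ its complement. By (2.1),
$$\|H_{\bar l,l}\|_F^2+\|K_{\bar l,l}\|_F^2\le\varepsilon^2/2. \tag{6.1}$$

Since $2\varepsilon/\kappa<\kappa\varepsilon$, being at distance at most $\varepsilon/\kappa$ is an equivalence relation on the eigenvalues of $H$. We call the convex hulls of its classes *clusters*. They are intervals of length at most $\varepsilon/\kappa$, at mutual distance at least $\kappa\varepsilon$.

*Rounding $H_{l,l}$.* Let $\theta$ be an eigenvalue of $H_{l,l}$, and let $z$ be a unit eigenvector, extended by zeros. Then $z^*Hz=\theta$ and, by (6.1), $\|(H-\theta I)z\|_2^2\le\varepsilon^2/2$.

If $\theta$ is in no cluster, it lies between consecutive eigenvalues $\lambda<\lambda'$ of $H$ with $\lambda'-\lambda\ge\kappa\varepsilon$. The matrix $(H-\lambda I)(H-\lambda'I)$ is positive semidefinite, so
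$$(\theta-\lambda)(\lambda'-\theta)\le\|(H-\theta I)z\|_2^2\le\varepsilon^2/2.$$
One factor on the left is at least $\kappa\varepsilon/2$, so the other is at most $\varepsilon/\kappa$.

In all cases, $\theta$ is within $\varepsilon/\kappa$ of a unique cluster. Replace each of the four eigenvalues of $H_{l,l}$ by the midpoint of its cluster, keeping the eigenvectors. Each moves by at most $3\varepsilon/(2\kappa)$, so the resulting matrix $H'$ satisfies
$$\|H'-H_{l,l}\|_F\le3\varepsilon/\kappa.$$

*Pinching $K_{l,l}$.* From $[H,K]=0$ and (6.1),
$$\|[H_{l,l},K_{l,l}]\|_F=\|K_{l,\bar l}H_{\bar l,l}-H_{l,\bar l}K_{\bar l,l}\|_F\le\varepsilon^2/2.$$
Let $F_j$ be the spectral projectors of $H'$, and set $K'=\sum_jF_jK_{l,l}F_j$. This matrix commutes with $H'$.

In an eigenbasis of $H_{l,l}$, each entry of $[H_{l,l},K_{l,l}]$ is the entry of $K_{l,l}$ times a difference of eigenvalues. For the entries removed in $K'$, this difference is at least $\kappa\varepsilon-2\varepsilon/\kappa\ge\kappa\varepsilon/2$ in modulus. Hence
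$$\|K'-K_{l,l}\|_F\le\varepsilon/\kappa.$$

*Real structure.* If $H=\operatorname{sym}(N)$, then $H'$ and the $F_j$ are real, and $K'$ is purely imaginary. If $H=i\operatorname{skew}(N)$, the clusters are placed symmetrically about 0 and the rounding is an odd function. Then $H'$ is purely imaginary and complex conjugation permutes the $F_j$, so $K'$ is real.

In both cases, $H'$ and $K'$ give a real symmetric matrix and a real skew-symmetric matrix that commute. Their sum is normal, and its distance to the pivot is at most $\sqrt{3^2+1}\,\varepsilon/\kappa$. $\square$

*Proof of Lemma 5.1.* Suppose that one of the two conclusions fails. Then Theorem 6.1 applies to $N=A_t$ with $\kappa=5n$. Together with Lemma 3.1 and line 2 of Algorithm 1, it gives
$$\operatorname{offschur}(R^\top ZR)\le\frac{\sqrt{20}\,\varepsilon}{5n}<\frac\varepsilon n\le\frac12\operatorname{offschur}(Z).$$
The step is therefore accepted. $\square$

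## 7. Quadratic convergence

The weight does not destroy the ultimate quadratic convergence established for the original method in [2]. We adapt the classical counting argument for Jacobi's method [19], allowing the subroutine to regroup the eigenvalues at each step.

**Theorem 7.1.** *Let $A$ be real normal with $n$ distinct eigenvalues, and let $\nu=n(n-1)/2$. Run Algorithm 1 with $\rho=0$, always choosing the pivot of $A_t$ with the largest offschur. Either it stops, or there is a constant $C$ such that, for all large $k$,*
$$\operatorname{offschur}(A^{(k+\nu)})\le C\operatorname{offschur}(A^{(k)})^2.$$

*Proof.* Assume that the algorithm does not stop. By Theorem 5.2, the weight is eventually a constant $t$ and every step is then accepted. Let $M=A_t$ in the original basis. Fix a large $k$, and let $\varepsilon$ be the weighted off-diagonal norm after $k$ steps. We study the next $\nu$ steps, during which this norm does not increase. The constants in $O(\cdot)$ depend only on $M$.

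Let $\Pi_\alpha$ be the orthogonal projectors onto the minimal real invariant subspaces of $M$. There are at most $n$ *labels* $\alpha$. Since the eigenvalues are distinct, two facts hold:

- For $\alpha\ne\beta$, the map $X\mapsto[M,X]$ is injective on matrices of the form $X=\Pi_\alpha X\Pi_\beta$.
- The symmetric matrices commuting with $M$ are the linear combinations of the $\Pi_\alpha$.

Let $P_p$ be the projector onto the columns $2p-1,2p$ of the current $Q$. Then $[M,P_p]=O(\varepsilon)$, so $P_p$ is within $O(\varepsilon)$ of a combination of the $\Pi_\alpha$. The $P_p$ are projectors that sum to $I_n$. Hence the labels split into sets $L_1,\dots,L_m$ with
$$P_p=\sum_{\alpha\in L_p}\Pi_\alpha+O(\varepsilon).$$
For $\alpha\ne\beta$ and $\beta\in L_q$, define $X_{\alpha\beta}=\Pi_\alpha P_q\Pi_\beta$.

If $\alpha,\beta\notin L_s$, then $\Pi_\alpha P_s\Pi_\beta=(P_s\Pi_\alpha)^\top(P_s\Pi_\beta)=O(\varepsilon^2)$. Also, $\sum_s\Pi_\alpha P_s\Pi_\beta=0$. Thus $X_{\alpha\beta}=O(\varepsilon^2)$ when $\alpha$ and $\beta$ lie in the same set, and in all cases
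$$X_{\alpha\beta}=-X_{\beta\alpha}^\top+O(\varepsilon^2). \tag{7.1}$$
Moreover, for $p\ne q$,
$$P_pMP_q=P_p[M,P_q]P_q=\sum_{\alpha\in L_p,\ \beta\in L_q}[M,X_{\alpha\beta}]+O(\varepsilon^2). \tag{7.2}$$
The terms of this sum are mutually orthogonal. So the pivot $(p,q)$ has offschur $O(\varepsilon^2)$ if and only if all these $X_{\alpha\beta}$ are $O(\varepsilon^2)$.

Consider a step on the pivot $(p,q)$. Let $W$ gather the four corresponding columns of $Q$, and let $\Pi=\sum_{\alpha\in L_p\cup L_q}\Pi_\alpha$. Then $(I-\Pi)W=O(\varepsilon)$, and the orthonormal polar factor $W'$ of $\Pi W$ equals $\Pi W+O(\varepsilon^2)$. Since $\Pi$ commutes with $M$,
$$W^\top MW=W'^\top MW'+O(\varepsilon^2).$$
The matrix $W'^\top MW'$ is normal, because $W'$ spans an invariant subspace of $M$. By Lemma 3.1, the transformed pivot has offschur $O(\varepsilon^2)$.

The step does not change $P_s$ for $s\ne p,q$, so it preserves $L_p\cup L_q$. By (7.2), it makes $X_{\alpha\beta}=O(\varepsilon^2)$ for all distinct $\alpha,\beta\in L_p\cup L_q$; we say that these pairs are *cleared*. By (7.1), every other $X_{\alpha\beta}$ changes by $O(\varepsilon^2)$. A cleared pair therefore remains $O(\varepsilon^2)$ during the $\nu$ steps.

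If one of these steps clears no new pair, then by (7.2) the largest pivot already has offschur $O(\varepsilon^2)$, and so does the whole matrix. Otherwise, all pairs are cleared after $\nu$ steps, with the same conclusion. The claim follows from (2.2). $\square$

## 8. Conclusion

The assumption in the convergence theorem of [1] fails for the Zhou–Brent method and for all monotone $4\times4$ methods. It holds once the symmetric part is weighted as in Algorithm 1, and the number of steps is then bounded in terms of $n$ and $\rho$ alone.

The analysis has three limits. It is carried out in exact arithmetic: the weight is allowed to reach $2^{-4\Lambda}$, and we make no claim about fixed precision. It requires a threshold on the pivots. Finally, we do not know whether the term $n^3\log n$ is necessary.
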